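\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ev}{\operatorname{ev}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Lower bounds for finite field versions of Chebotar\"ev's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier matrix of prime size $p$ has no vanishing minor in characteristic $q$ once $q$ is large enough, and explicit sufficient bounds are known when $q$ is a primitive root modulo $p$.
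We prove that no such bound can be polynomial in $p$: for infinitely many $p$, some minor vanishes for almost all primitive primes $q\le p^{c\log\log\log p}$.
The proof evaluates Weyl's dimension formula at the irrational rank $(\sqrt p-1)/2$.
At the other extreme, for all primes $p$ and $q\equiv1\bmod p$, we prove that the additive uncertainty principle over $\F_q$ misses the bound $p+1$ by at least $\lfloor cp/\log q\rfloor$.
In both statements $c>0$ is an absolute constant.

\medskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11T06, 15B33, 05E05, 43A25, 94B15.
\end{abstract}

\section{Introduction}
For a prime $p$ and a primitive $p$-th root of unity $\omega$ in some field, the Fourier matrix is
\[
F_p=(\omega^{ab})_{a,b=0,\ldots,p-1}.
\]
We call a prime $q\ne p$ \emph{exceptional} for $p$ if $F_p$ has a vanishing minor over $\overline{\F}_q$. This does not depend on the choice of $\omega$. We write $\|f\|_0$ for the size of the support of a vector $f$.

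\begin{theorem}[Chebotar\"ev; see \cite{EI,Tao}]\label{th:cheb}
Over $\C$, no minor of $F_p$ vanishes. Equivalently, $\|f\|_0+\|F_pf\|_0\ge p+1$ for every nonzero $f\in\C^p$.
\end{theorem}

Hence each $p$ has finitely many exceptional primes. Zhang \cite{Zhang} and Emmrich and Kunis \cite{EK} bounded them from above in the primitive case $\ord_p(q)=p-1$. We ask how far such bounds can be lowered, and how much is lost below them. We treat the two extreme values of $\ord_p(q)$.

\begin{theorem}[See Section~\ref{sec:prim}]\label{th:A}
There are a constant $c>0$ and infinitely many primes $p$ with the following property. For
\[
x=p^{\,c\log\log\log p},
\]
all but a fraction $O(x^{-1/5})$ of the primes $q\le x$ with $\ord_p(q)=p-1$ are exceptional. In particular, there is no constant $K$ such that $\ord_p(q)=p-1$ and $q>p^K$ imply that all minors of $F_p$ are nonzero in characteristic $q$.
\end{theorem}

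\begin{theorem}[See Section~\ref{sec:split}]\label{th:B}
There is a constant $c>0$ with the following property. Let $p$ and $q\equiv1\bmod p$ be primes and let $m=\lfloor cp/\log q\rfloor$. Then some nonzero $f\in\F_q^p$ satisfies
\[
\|f\|_0+\|F_pf\|_0\le p+1-m,
\]
and $F_p\in\F_q^{p\times p}$ has a square submatrix of corank at least $m/2$.
\end{theorem}

These results relate to earlier work as follows.
\begin{enumerate}
\item Zhang \cite{Zhang} gave examples of exceptional primitive primes. He also showed that none exceeds the largest value $\Gamma$ of the relevant Schur polynomials at $(1,\ldots,1)$. Emmrich and Kunis \cite{EK} lowered this bound by a trace computation.
\item Caragea, Lee, Malikiosis and Pfander \cite[Theorem 4.2]{CLMP} proved that $q>\Gamma^{(p-1)/\ord_p(q)}$ suffices for every order.
\item Evra, Kowalski and Lubotzky \cite{EKL} and Borello and Sol\'e \cite{BS} obtained families of counterexamples from coding theory, with $q$ small compared to $p$. We know of no earlier result that excludes a polynomial bound in the primitive case.
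\item For $q\equiv1\bmod p$, positive results are given in \cite{QRS,MR}. In this case a nontrivial vanishing sum of distinct $p$-th roots of unity already gives a vanishing minor, so Konyagin's work on sums over small subgroups \cite{Kon} is closely related. Theorem~\ref{th:B} requires $m$ equations to hold at once. Weil's bound for the corresponding exponential sums is trivial as soon as $m\ge p/\sqrt q$.
\end{enumerate}

Both cases matter in applications. The primitive case is the input to Loukaki's theorem on principal minors of the Fourier matrix of size $pq$ \cite{Lou}. By Theorem~\ref{th:A}, that input is not available in any range $q>p^K$. The case $q\equiv1\bmod p$ is used in \cite{EK} to produce integer matrices with an uncertainty principle. For $q$ polynomial in $p$, Theorem~\ref{th:B} shows that the principle over $\F_q$ loses at least a constant multiple of $p/\log p$.

Two limitations should be noted. Theorem~\ref{th:A} concerns a sparse set of primes $p$, and a wide gap to the known sufficient bounds remains. The order $p/\log q$ in Theorem~\ref{th:B} is the most that a union bound allows for a random matrix, but we prove no matching bound for $F_p$.

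Section~\ref{sec:pre} collects the known results that we use. In Section~\ref{sec:prim} we compute a large family of minors in closed form and make one of them vanish modulo $q$. Section~\ref{sec:split} is independent of this and uses entropy to construct a divisor of $z^p-1$ with many vanishing coefficients. Logarithms are natural unless a base is shown, and all implied constants are absolute.

\section{Prerequisites}\label{sec:pre}
For $A=\{a_1<\ldots<a_N\}\subseteq\Z$ put
\[
s_A(x_1,\ldots,x_N)=\frac{\det(x_j^{a_i})_{i,j}}{\prod_{i<j}(x_j-x_i)},
\qquad V(A)=\prod_{i<j}(a_j-a_i).
\]
Then $s_A$ is a symmetric Laurent polynomial with integer coefficients. Suppose that the elements of $A$ are distinct modulo $p$ and that $B\subseteq\F_p$ has size $N$. Then the minor of $F_p$ with rows $A$ and columns $B$ vanishes exactly when $s_A(\omega^B):=s_A((\omega^b)_{b\in B})$ does. As in \cite{EI,Zhang,EK}, we start from Weyl's dimension formula.

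\begin{lemma}[See \cite{EI}]\label{le:weyl}
We have $s_A(1,\ldots,1)=V(A)/V(\{0,\ldots,N-1\})$.
\end{lemma}

Let $\Lambda=\Q[P_1,P_2,\ldots]$ be the ring of symmetric functions, written in the power sums. To a set $X=\{x_1>\ldots>x_w\}$ of nonnegative integers we attach the partition $\lambda=(x_i-w+i)_{i\le w}$ and its Schur function $\sigma_X=s_\lambda\in\Lambda$.

\begin{lemma}[Murnaghan--Nakayama rule; see {\cite[I.3, Ex.~11 and I.5, Ex.~3]{Mac}}]\label{le:mn}
For $k\ge1$,
\[
k\,\frac{\partial\sigma_X}{\partial P_k}
=\sum_{\substack{x\in X\\ 0\le x-k\notin X}}(-1)^{|X\cap(x-k,x)|}\,\sigma_{(X\setminus\{x\})\cup\{x-k\}}.
\]
\end{lemma}

The skewing operator $s_\nu^\perp\colon s_\lambda\mapsto s_{\lambda/\nu}$ is a differential operator with constant coefficients in the $P_k$, see \cite[I.5, Ex.~3]{Mac}. With $\nu'$ the conjugate partition, we define on $\Lambda\otimes\Lambda$ the operator
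\[
\Omega=\sum_\nu(-1)^{|\nu|}\,s_\nu^\perp\otimes s_{\nu'}^\perp .
\]
The sum is finite on each element, and $\Omega$ commutes with translations of the variables.

\begin{lemma}[Koike \cite{Koike}]\label{le:koike}
Let $X,Y$ be sets of $w$ nonnegative integers, let $N\ge2w$, and put
\[
A_N(X,Y)=(w-1-Y)\cup\{w,\ldots,N-w-1\}\cup(N-w+X).
\]
Then $s_{A_N(X,Y)}(x_1,\ldots,x_N)$ is the value of $\Omega(\sigma_X\otimes\sigma_Y)$ at $P_k\otimes1=\sum_ix_i^k$ and $1\otimes P_k=\sum_ix_i^{-k}$.
\end{lemma}

This is the formula $\sum_\nu(-1)^{|\nu|}s_{\lambda/\nu}(x)s_{\mu/\nu'}(x^{-1})$ for the character of $GL_N$ with highest weight $(\lambda_1,\lambda_2,\ldots,-\mu_2,-\mu_1)$.

We denote the least positive quadratic nonresidue modulo $p$ by $\ell(p)$. It is a prime.

\begin{lemma}\label{le:ant}
The following statements hold unconditionally.
\begin{enumerate}
\item[(a)] \textup{(Burgess \cite{Bur})} We have $\ell(p)\le p^{1/4}$ for all large $p$.
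\item[(b)] \textup{(Graham and Ringrose \cite{GR}; see also \cite{LW})} There are infinitely many primes $p\equiv1\bmod4$ with $\ell(p)\gg\log p\,\log\log\log p$.
\item[(c)] \textup{(Linnik; see \cite[Chapter 18]{IK})} There is a constant $L\ge100$ such that, for large $p$ and $x\ge p^L$, each nonzero class modulo $p$ contains $\gg x/(p^2\log x)$ primes up to $x$.
\end{enumerate}
\end{lemma}

The last tool is needed only in Section~\ref{sec:split}.

\begin{lemma}[See \cite{RS,KL}]\label{le:cover}
Let $\mathcal L$ be a Euclidean lattice of rank $n$ and covolume $D$. Suppose that it has an isometry whose characteristic polynomial is irreducible over $\Q$. Then its covering radius is $O(\sqrt n\,D^{1/n})$.
\end{lemma}

\begin{proof}
The canonical filtration of $\mathcal L$ is preserved by isometries, so it is trivial. Hence $D^{-1/n}\mathcal L$ is stable, that is, all its sublattices have covolume at least $1$. Regev and Stephens-Davidowitz \cite[Section 6]{RS} bound the covering radius of a stable lattice by $O(L_n\sqrt n)$, where $L_n$ is the constant in the slicing problem. Klartag and Lehec \cite{KL} proved that $L_n=O(1)$.
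\end{proof}

\section{Characteristic $q$ primitive modulo $p$}\label{sec:prim}
If $q$ is primitive, a typical minor lies in the huge field $\F_{q^{p-1}}$ and has little chance to vanish. We therefore take as columns the set $R$ of nonzero squares modulo $p$, so that $s_A(\omega^R)$ lies in a quadratic field. We compute in characteristic zero and reduce modulo $q$ at the end.

Throughout this section, $p\equiv1\bmod4$, $\omega=\exp(2\pi i/p)$ and
\[
N=\frac{p-1}2,\qquad \eta=\frac{\sqrt p-1}2,\qquad \ell=\ell(p)=2h+1,\qquad w=h+1,
\]
where we assume $3\le\ell<N$. A bar denotes conjugation in $\Q(\sqrt p)$, so that $\bar\eta=-1-\eta$. Since $-R=R$, the quadratic Gauss sum gives
\begin{equation}\label{eq:gauss}
\sum_{r\in R}\omega^{\pm kr}=\eta\quad(1\le k<\ell),\qquad
\sum_{r\in R}\omega^{\pm\ell r}=\eta-\sqrt p .
\end{equation}
Below degree $\ell$, the numbers $\omega^r$ thus have the power sums of ``$\eta$ copies of $1$''. This suggests using Lemma~\ref{le:weyl} with $\eta$ variables. The interpolation of dimensions to a nonintegral rank is classical, see for instance \cite{Del}.

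Let $\ev_z\colon\Lambda\otimes\Lambda\to\C$ send all variables to $z$. For sets $X,Y$ of $w$ nonnegative integers put
\[
\Delta_z(X,Y)=V(X)V(Y)\prod_{x\in X}\binom{z-2w+x}{x}\prod_{y\in Y}\binom{z-2w+y}{y}\prod_{x\in X,\,y\in Y}(z-2w+1+x+y).
\]

\begin{lemma}\label{le:interp}
With $G=\{0,\ldots,w-1\}$, we have $\ev_\eta\Omega(\sigma_X\otimes\sigma_Y)=\Delta_\eta(X,Y)/\Delta_\eta(G,G)$.
\end{lemma}

\begin{proof}
Let $z\ge2w$ be an integer. Sorting the differences in $A_z(X,Y)$ according to its three parts gives
\[
V(A_z(X,Y))=V(\{w,\ldots,z-w-1\})\,\big((z-2w)!\big)^{2w}\,\Delta_z(X,Y).
\]
Moreover $A_z(G,G)=\{0,\ldots,z-1\}$. Lemmas~\ref{le:weyl} and~\ref{le:koike} yield
\[
\Delta_z(G,G)\,\ev_z\Omega(\sigma_X\otimes\sigma_Y)=\Delta_z(X,Y).
\]
Both sides are polynomials in $z$, so they also agree at $z=\eta$. Finally, $\Delta_\eta(G,G)\ne0$ because $\eta$ is irrational.
\end{proof}

This product will be a unit modulo the primes that we consider. To obtain a sum, we let the deviation at degree $\ell$ in \eqref{eq:gauss} act exactly once at each end of the row set. For $X\subseteq\{1,\ldots,\ell-1\}$ write $X^+=X\cup\{\ell\}$ and $X^-=X\cup\{0\}$, and define
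\[
\theta(y)=\frac{\eta+y-\ell}{\eta+y},\qquad
\Theta(X)=\prod_{x\in X}\theta(x),\qquad
\rho(X)=\prod_{x\in X}\frac{x}{\ell-x}.
\]
We also need the constants
\[
\varepsilon=(-1)^{h+1}\frac{\sqrt p}{\ell},\qquad
\gamma=\varepsilon\,\theta(\ell)\binom{\eta-1}{\ell}^{-1},\qquad
\kappa=\frac{\theta(0)}{\theta(\ell)}=1-\frac{\ell^2}{\eta^2}.
\]

\begin{proposition}\label{pr:formula}
Let $X,Y\subseteq\{1,\ldots,\ell-1\}$ have $h$ elements each, and let $A=A_N(X^+,Y^+)$. Then the elements of $A$ are distinct modulo $p$, and
\[
s_A(\omega^R)=\frac{\Delta_\eta(X^+,Y^+)}{\Delta_\eta(G,G)}\,\big(1+T_1+T_2+\kappa T_1T_2\big),
\]
where $T_1=\gamma\,\rho(X)\,\Theta(Y)$ and $T_2=\gamma\,\rho(Y)\,\Theta(X)$.
\end{proposition}

\begin{proof}
We have $\max A-\min A=N+\ell<p$, which gives the first claim.

Let $\tau$ be the automorphism $P_k\mapsto P_k+c_k$ of $\Lambda\otimes\C$, where $c_k=\sum_{r\in R}\omega^{kr}-\eta$. Since $-R=R$ and $\Omega$ commutes with translations, Lemma~\ref{le:koike} gives
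\[
s_A(\omega^R)=\ev_\eta\,\Omega(\tau\sigma_{X^+}\otimes\tau\sigma_{Y^+}).
\]
By Lemma~\ref{le:mn}, the function $\sigma_{X^+}$ involves no $P_k$ with $k>\ell$, and $\sigma_{X^-}$ involves no $P_k$ with $k\ge\ell$. The same lemma gives $\ell\,\partial\sigma_{X^+}/\partial P_\ell=(-1)^h\sigma_{X^-}$. By \eqref{eq:gauss} we have $c_1=\ldots=c_{\ell-1}=0$ and $c_\ell=-\sqrt p$. Hence
\[
\tau\sigma_{X^+}=\sigma_{X^+}+\varepsilon\,\sigma_{X^-},
\]
and likewise for $Y$. Lemma~\ref{le:interp} now shows that $\Delta_\eta(G,G)\,s_A(\omega^R)$ equals
\[
\Delta_\eta(X^+,Y^+)+\varepsilon\Delta_\eta(X^-,Y^+)+\varepsilon\Delta_\eta(X^+,Y^-)+\varepsilon^2\Delta_\eta(X^-,Y^-).
\]
As $2w=\ell+1$, the definition of $\Delta_\eta$ gives
\[
\frac{\Delta_\eta(X^-,Y^\pm)}{\Delta_\eta(X^+,Y^\pm)}=\rho(X)\binom{\eta-1}{\ell}^{-1}\prod_{y\in Y^\pm}\theta(y).
\]
After multiplication by $\varepsilon$, this is $T_1$ for the upper sign and $\kappa T_1$ for the lower sign. By symmetry, $\varepsilon\Delta_\eta(X^+,Y^-)/\Delta_\eta(X^+,Y^+)=T_2$. The formula follows.
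\end{proof}

\begin{example}
For $\ell=3$ and $X=Y=\{1\}$, the formula simplifies to
\[
s_A(\omega^R)=\tfrac19(\eta^3-\eta+\sqrt p)^2-(\eta^2-1)^2 .
\]
For $p=17$ we have $A=\{-2,0,2,3,4,5,7,9\}$, and the value is $4-\eta$, of norm $16$.
\end{example}

The factor $\rho$ takes few values and can be held constant. Then $T_1$ depends only on $Y$, and $T_2$ only on $X$. A standard character sum argument shows how many values we need.

\begin{lemma}\label{le:curve}
Let $Q\ge5$ be a prime power and $\kappa\in\F_Q\setminus\{0,1\}$. If $S,S'\subseteq\F_Q^\times$ have at least $2Q^{3/4}$ elements each, then $1+T_1+T_2+\kappa T_1T_2=0$ has a solution with $T_1,T_2$ in the product set $SS'$.
\end{lemma}

\begin{proof}
The solutions in $(\F_Q^\times)^2$ are the $Q-3$ points $\big(T,-(1+T)/(1+\kappa T)\big)$ with $T\notin\{0,-1,-1/\kappa\}$. Consider the sum of a nontrivial character of $(\F_Q^\times)^2$ over these points. Up to a factor of modulus one, it equals
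\[
\sum_{T\in\F_Q}\chi\big(T^{a_1}(T+1)^{a_2}(T+1/\kappa)^{a_3}\big),
\]
where $\chi$ has order $Q-1$ and the exponents $a_i\ge1$ are not all divisible by $Q-1$. By Weil's bound \cite[Theorem 5.41]{LN}, its modulus is at most $2\sqrt Q$.

We count the pairs in $(S\times S)\times(S'\times S')$ whose coordinatewise product is a solution. By Fourier inversion, Cauchy--Schwarz and Parseval, their number is at least
\[
\frac{Q-3}{(Q-1)^2}\,|S|^2|S'|^2-2\sqrt Q\,|S||S'|.
\]
This is positive, since $(Q-1)^2<2Q(Q-3)$ and $|S||S'|\ge4Q^{3/2}$.
\end{proof}

Averaging over $q$ will produce fewer than $q$ residues, whereas $Q=q^2$ in the primitive case. We therefore fill $\F_q^\times$ and the group of elements of norm one separately. The involution $y^*=\ell+1-y$ makes this possible, because
\begin{equation}\label{eq:conj}
\theta(y^*)=1/\,\overline{\theta(y)}.
\end{equation}
It maps $\{2,\ldots,h\}$ onto $\{h+2,\ldots,\ell-1\}$.

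\begin{lemma}\label{le:indep}
For large $\ell$ there is a set $I\subseteq\{2,\ldots,h\}$ with $|I|\ge\ell/5$ such that each of the two families $(\theta(y)\theta(y^*))_{y\in I}$ and $(\theta(y)/\theta(y^*))_{y\in I}$ is multiplicatively independent.
\end{lemma}

\begin{proof}
Call a prime ideal of $\Z[\eta]$ \emph{large} if its residue characteristic exceeds $2\ell$. A large prime ideal divides at most one of the numbers $\eta+i$ with $|i|\le\ell$. Let $I$ be the set of $y\in\{2,\ldots,h\}$ for which $\eta+y$ or $\eta+y^*$ has a large prime ideal factor. At such an ideal, exactly one of $\theta(1),\ldots,\theta(\ell-1)$ has nonzero valuation, and it is $\theta(y)$ or $\theta(y^*)$. This proves the independence.

To bound $|I|$, we use Erd\H{o}s's deletion argument. Let $M$ be the set of $i\in\{1,\ldots,\ell\}$ for which $\eta+i$ has no large prime ideal factor. There are $O(\ell/\log\ell)$ prime ideals $\mathfrak r$ that are not large. For each, choose $i_{\mathfrak r}\in\{1,\ldots,\ell\}$ maximizing $v_{\mathfrak r}(\eta+i)$. Then $v_{\mathfrak r}(\eta+i)\le v_{\mathfrak r}(i-i_{\mathfrak r})$ for $i\ne i_{\mathfrak r}$, and so
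\[
\sum_{i\ne i_{\mathfrak r}}v_{\mathfrak r}(\eta+i)\le v_{\mathfrak r}(\ell!).
\]
Let $M'$ be $M$ with all $i_{\mathfrak r}$ removed. It follows that $\prod_{i\in M'}(\eta+i)$ divides $\ell!$.

By Lemma~\ref{le:ant}(a), each factor has absolute norm $(p-(2i-1)^2)/4\ge p/5$, and $\ell!$ has norm at most $\ell^{2\ell}\le p^{\ell/2}$. Thus $|M|\le(\frac12+o(1))\ell$. Every $y\in\{2,\ldots,h\}\setminus I$ accounts for two elements $y,y^*$ of $M$. Hence $|I|\ge h-1-|M|/2\ge(\frac14-o(1))\ell$.
\end{proof}

We can now prove the main result of this section. It needs no condition on the order of $q$.

\begin{theorem}\label{th:main}
Let $p\equiv1\bmod4$ be a prime, let $\ell=\ell(p)$, and let $1\le x\le2^{\ell/16}$. For all but $O(x^{3/4}\ell\log p)$ primes $q\le x$, some minor of $F_p$ with column set $R$ vanishes in characteristic $q$.
\end{theorem}

\begin{proof}
The claim is trivial for bounded $\ell$, so let $\ell$ be large.

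\emph{Step 1: the row sets.} Put $b=\lfloor\ell/40\rfloor$, and choose disjoint subsets $I_1,\ldots,I_4$ of size $2b$ in the set $I$ of Lemma~\ref{le:indep}. For $E\subseteq I_j$ with $|E|=b$, define
\[
Z_j(E)=\begin{cases}E\cup(I_j\setminus E)^*,&j=1,2,\\ E\cup E^*,&j=3,4.\end{cases}
\]
These sets have $2b$ elements. By \eqref{eq:conj},
\begin{equation}\label{eq:tori}
\Theta(Z_j(E))=\begin{cases}\Theta(I_j^*)\prod_{y\in E}\theta(y)\overline{\theta(y)},&j=1,2,\\[2pt]
\prod_{y\in E}\theta(y)/\overline{\theta(y)},&j=3,4.\end{cases}
\end{equation}
By Lemma~\ref{le:indep}, each map $E\mapsto\Theta(Z_j(E))$ is injective.

Only primes $r<\ell$ occur in a value of $\rho$, and the exponent of $r$ has modulus at most $v_r(\ell!)\le2\ell/r$. So $\rho$ takes at most $\prod_{r<\ell}(5\ell/r)=e^{O(\ell/\log\ell)}$ values. For each $j$ we can therefore choose a family $\mathcal E_j$ of sets $E$ on which $\rho(Z_j(E))$ is constant, with
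\[
|\mathcal E_j|\ge\binom{2b}{b}e^{-o(\ell)}=2^{\ell/20-o(\ell)}\ge4x^{3/4}.
\]
Fix a set $Z_0\subseteq\{1,\ldots,\ell-1\}$ of size $h-8b$ that avoids all $I_j\cup I_j^*$. We call
\[
X=Z_0\cup Z_1(E_1)\cup\ldots\cup Z_4(E_4),\qquad E_j\in\mathcal E_j,
\]
\emph{admissible}. All admissible sets have $h$ elements and share one value $\rho(X)=\rho_0$.

\emph{Step 2: discarding primes.} First discard the $O(\ell\log p)$ primes that divide $p\cdot\ell!$ or the norm of some $\eta+i$ with $|i|\le\ell$. For every other prime $q$, fix a prime ideal $\mathfrak Q$ of $\Z[\omega]$ above $q$. Put $\mathfrak q=\mathfrak Q\cap\Z[\eta]$ and $\F_Q=\Z[\eta]/\mathfrak q$, so that $Q\in\{q,q^2\}$.

The numbers $\gamma$, $\kappa$, $1-\kappa$, $\rho_0$ and $\theta(0),\ldots,\theta(\ell)$ are units at $\mathfrak q$, and so is the prefactor in Proposition~\ref{pr:formula}. Indeed, up to sign they are products of powers of $\sqrt p$, of positive integers at most $\ell$, and of numbers $\eta+i$ with $|i|\le\ell$.

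Let $W_j\subseteq\F_Q^\times$ be the set of residues of $\Theta(Z_j(E))$ for $E\in\mathcal E_j$. We count collisions, as in Gallagher's larger sieve \cite{Gal}. Suppose that $E\ne E'$ give the same residue. After clearing denominators, $\mathfrak q$ divides a nonzero difference of two products of $4b$ numbers $\eta+i$. Both conjugates of each factor have modulus at most $\sqrt p$, so the difference has absolute norm at most $4p^{4b}\le p^\ell$. A given pair thus collides for at most $\ell\log_2p$ primes $q$.

If $|W_j|<2x^{3/4}$, then by Cauchy--Schwarz the colliding pairs with $E\ne E'$ form a fraction at least
\[
\frac1{2x^{3/4}}-\frac1{|\mathcal E_j|}\ge\frac1{4x^{3/4}}
\]
of $\mathcal E_j\times\mathcal E_j$. For each $j$, this happens for at most $4x^{3/4}\ell\log_2p$ primes. We discard these as well.

\emph{Step 3: a vanishing minor.} For each remaining prime $q\le x$, all four sets satisfy $|W_j|\ge2q^{3/4}$. Put
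\[
S=\gamma\rho_0\Theta(Z_0)\,W_1W_3,\qquad S'=W_2W_4 .
\]
If $Q=q$, then clearly $|S|,|S'|\ge2Q^{3/4}$. If $Q=q^2$, conjugation induces the Frobenius map of $\F_Q$. By \eqref{eq:tori}, each of $W_1,W_2$ then lies in a coset of $\F_q^\times$, while $W_3,W_4$ lie in the group of elements of norm one. These two groups meet in $\{\pm1\}$. Hence again $|S|,|S'|\ge\frac12(2q^{3/4})^2=2Q^{3/4}$.

Lemma~\ref{le:curve} gives $T_1,T_2\in SS'$ with $1+T_1+T_2+\kappa T_1T_2=0$. Every element of $SS'$ is the residue of $\gamma\rho_0\Theta(X)$ for an admissible $X$. Choose admissible sets $Y$ for $T_1$ and $X$ for $T_2$. By Proposition~\ref{pr:formula}, the minor with rows $A_N(X^+,Y^+)$ and columns $R$ lies in $\mathfrak Q$.
\end{proof}

\begin{corollary}\label{co:classes}
Let $p\equiv1\bmod4$ be a large prime and suppose that $p^L\le x\le2^{\ell(p)/16}$. In every nonzero class modulo $p$, all but a fraction $O(x^{-1/5})$ of the primes up to $x$ are exceptional. In particular, every such class contains an exceptional prime larger than $\sqrt x$.
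\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} and Lemma~\ref{le:ant}(c), the fraction is $O(x^{-1/4}p^4\log x)$, and $p\le x^{1/100}$. Each class thus contains $\gg x/(p^2\log x)$ exceptional primes, which is more than $\sqrt x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:A}]
Take the large primes $p$ from Lemma~\ref{le:ant}(b). For small $c$, the number $x=p^{c\log\log\log p}$ satisfies $p^L\le x\le2^{\ell(p)/16}$. Apply Corollary~\ref{co:classes} to the classes of the primitive roots, and note that $\sqrt x$ eventually exceeds every fixed power of $p$.
\end{proof}

\begin{remark}
Suppose that no primitive prime $q>\Gamma(p)$ is exceptional, where $\Gamma(p)\ge1$. Then Corollary~\ref{co:classes} gives $\ell(p)=O(\log p+\log\Gamma(p))$ for $p\equiv1\bmod4$. Hence any sufficient bound of size $\exp(p^{o(1)})$ would imply Vinogradov's conjecture $\ell(p)=p^{o(1)}$ for these primes.
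\end{remark}

\section{The uncertainty principle over prime fields}\label{sec:split}
Now let $q\equiv1\bmod p$, and let $\omega\in\F_q$ have order $p$. Theorem~\ref{th:B} is trivial for $m=0$. By decreasing $c$ we may therefore assume that $p$, and hence $q$, is large.

For $J\subseteq\F_p^\times$ and $b\in\F_p$ put $v_b=(\omega^{jb})_{j\in J}\in\F_q^J$. Unless stated otherwise, $J=\{1,\ldots,k\}$. Our first aim is to show that the subset sums of the $v_b$ have nearly full Shannon entropy $H$. We begin with larger coefficients. A comparison of Bernoulli and Gaussian coefficients through entropy was used in another setting by Breuillard and Varj\'u \cite{BV}.

\begin{lemma}\label{le:wide}
There is an absolute constant $t$ with the following property. Let the $y_b$ be independent sums of $t$ fair bits, and let $W=\sum_by_bv_b$. If $p$ is large and $k\log q\le p$, then $H(W)\ge0.95\,k\log q$.
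\end{lemma}

\begin{proof}
First let $J$ be any set with $|J|\log q\le p$, and write $W_J$ for the corresponding sum. Since $F_p$ is invertible, every element of $\F_q^J$ equals $\sum_bn_bv_b$ for some $n\in\Z^p$ with $\sum_bn_b=0$. The vectors $n$ that represent $0$ form a lattice of rank $p-1$ and covolume $\sqrt p\,q^{|J|}\le\sqrt p\,e^p$. The cyclic shift is an isometry of this lattice, and its characteristic polynomial is the $p$-th cyclotomic polynomial. By Lemma~\ref{le:cover}, every element of $\F_q^J$ has a representative with $\sum_bn_b^2\le Cp$, where $C$ is absolute.

Let $n$ be such a representative of a uniformly random element, independent of $y$. Then $W_J+\sum_bn_bv_b$ is uniform and is a function of $y+n$. The data processing inequality for mutual information gives
\[
|J|\log q-H(W_J)=I\Big(n;\,W_J+\sum_bn_bv_b\Big)\le I(n;y+n)\le\sum_b\big(H(y_b+n_b)-H(y_b)\big).
\]
An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Also, $H(y_b)=\frac12\log(2\pi e\,t/4)+o(1)$ as $t\to\infty$. By concavity, the last sum is at most $p\big(\frac12\log(1+\frac{4C+1}t)+o(1)\big)$. We fix $t$ so large that
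\begin{equation}\label{eq:big}
H(W_J)\ge|J|\log q-p/100 .
\end{equation}

Now let $J_0=\{1,\ldots,k\}$ and $a=\lfloor p/(k\log q)\rfloor$, so that $p/2\le ak\log q\le p$. Two independent random dilates of $J_0$ share $k^2/(p-1)$ elements on average. Hence some union $J$ of $a$ dilates satisfies
\[
ak\ge|J|\ge ak-\binom a2\frac{k^2}{p-1}\ge ak\Big(1-\frac1{\log q}\Big).
\]
A dilation of $J_0$ only permutes the $y_b$, so it does not change the entropy. Subadditivity and \eqref{eq:big} give
\[
aH(W)\ge H(W_J)\ge ak\log q\,\Big(0.98-\frac1{\log q}\Big).\qedhere
\]
\end{proof}

To pass to coefficients $0$ and $1$, we show that a random subset sum is almost invariant under each shift $v_b$. Let $U$ be a random element of a finite abelian group, with law $\mu$, and let $\xi$ be an independent fair bit. Put $\mu_v(x)=\mu(x-v)$ and
\[
d(U;v)=H(U+\xi v)-H(U),\qquad \delta(U;v)=1-\sum_x\sqrt{\mu(x)\mu_v(x)} .
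\]
These are the Jensen--Shannon divergence and the squared Hellinger distance of $\mu$ and $\mu_v$. By data processing, neither increases when an independent summand is added to $U$.

Let $s=(\mu-\mu_v)/(\mu+\mu_v)$. With respect to $\frac12(\mu+\mu_v)$, the two quantities are the means of $\frac12\sum_\pm(1\pm s)\log(1\pm s)$ and of $1-\sqrt{1-s^2}$. Both functions lie between $s^2/2$ and $s^2$, so
\begin{equation}\label{eq:compare}
\tfrac12\delta(U;v)\le d(U;v)\le2\delta(U;v).
\end{equation}
The next lemma is a discrete analogue of Stam's inequality for Fisher information \cite{Stam}, and it uses the same projection argument.

\begin{lemma}\label{le:stam}
Let $U_1,\ldots,U_s$ be independent, with $\delta_i:=\delta(U_i;v)\le\frac12$ for all $i$. Then
\[
\delta(U_1+\ldots+U_s;v)\le\frac6{s^2}\sum_i\delta_i .
\]
\end{lemma}

\begin{proof}
Denote the right side by $\sigma$. Let $\mu^i$ be the law of $U_i$, and let $\mu$ be the law of $U=\sum_iU_i$. Consider the probability measures $\nu^i=(\mu^i\mu^i_v)^{1/2}/(1-\delta_i)$. The variables $a_i=(\nu^i/\mu^i)(U_i)$ are independent, with mean $1$ and variance at most $(1-\delta_i)^{-2}-1\le6\delta_i$.

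Let $\nu$ be the average over $i$ of the convolution of $\nu^i$ with all $\mu^l$, $l\ne i$. Then $(\nu/\mu)(U)=\E(\frac1s\sum_ia_i\mid U)$, and so $\sum\nu^2/\mu\le1+\sigma$. The same construction with $-v$ in place of $v$ produces the translate $\nu_{-v}$. Hence also $\sum\nu^2/\mu_v\le1+\sigma$. H\"older's inequality on the support of $\nu$ gives
\[
1=\sum\nu\le\Big(\sum\frac{\nu^2}\mu\Big)^{1/4}\Big(\sum\frac{\nu^2}{\mu_v}\Big)^{1/4}\Big(\sum\sqrt{\mu\mu_v}\Big)^{1/2}.
\]
Thus $1-\delta(U;v)\ge1/(1+\sigma)\ge1-\sigma$.
\end{proof}

For $D\subseteq\F_p$ let $U_D=\sum_{b\in D}\xi_bv_b$, with independent fair bits $\xi_b$. Let $D(\alpha)$ be a random set that contains each element independently with probability $\alpha$. Below, $H$, $d$ and $\delta$ are computed for a fixed set, and $\E$ averages over the set. We combine transitive symmetry with the integral of an entropy derivative, an idea familiar from the theory of erasure channels \cite{Kud}.

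\begin{proposition}\label{pr:entropy}
There is an absolute constant $\epsilon_0>0$ such that $\E\,H(U_{D(1/3)})\ge0.9\,k\log q$ whenever $p$ is large and $\epsilon:=k\log q/p\le\epsilon_0$.
\end{proposition}

\begin{proof}
A linear automorphism of $\F_q^k$ sends each $v_b$ to $v_{b+1}$. So $u(\alpha)=\E\,\delta(U_{D(\alpha)};v_b)$ does not depend on $b$. It is nonincreasing in $\alpha$. By monotonicity and \eqref{eq:compare},
\[
\frac{\mathrm d}{\mathrm d\alpha}\,\E\,H(U_{D(\alpha)})=\sum_b\E\,d(U_{D(\alpha)\setminus\{b\}};v_b)\ge\frac p2\,u(\alpha).
\]
As the entropy is at most $k\log q$, we obtain
\begin{equation}\label{eq:area}
\int_0^1u(\alpha)\,\mathrm d\alpha\le2\epsilon .
\end{equation}

Let $s$ be an integer with $1\le s\le1/(192\epsilon)$, and put $u_s=u(\frac1{6s})$. Then \eqref{eq:area} gives $u_s\le12s\epsilon\le\frac1{16}$. Distribute the elements of $D(1/3)$ independently and uniformly among $2s$ blocks. Each block $D_i$ is distributed as $D(\frac1{6s})$. Call it \emph{bad} if $\delta(U_{D_i};v_0)>\frac12$, which has probability at most $2u_s$.

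Being bad is a decreasing property, and the indicators of the events $b\in D_i$ are negatively associated \cite{DR}. So the probability that at least $s$ blocks are bad is at most
\[
\binom{2s}s(2u_s)^s\le(8u_s)^s\le\frac{8u_s}s .
\]
Otherwise we apply Lemma~\ref{le:stam} to $s$ blocks that are not bad. By monotonicity,
\[
\delta(U_{D(1/3)};v_0)\le\frac6{s^2}\sum_{i=1}^{2s}\delta(U_{D_i};v_0),
\]
and the right side has mean $12u_s/s$. Altogether, $u(1/3)\le20u_s/s$.

Inserting this into \eqref{eq:area} yields
\[
2\epsilon\ge\sum_{s\le1/(192\epsilon)}u_s\Big(\frac1{6s}-\frac1{6(s+1)}\Big)\ge\frac{u(1/3)}{120}\sum_{s\le1/(192\epsilon)}\frac1{s+1}.
\]
Hence $p\,u(1/3)=O\big(k\log q/\log(1/\epsilon)\big)$ for small $\epsilon$.

Finally, let $W$ be as in Lemma~\ref{le:wide} and independent of $U_D$. We add its $tp$ fair bits to $U_D$ one at a time. Monotonicity and \eqref{eq:compare} give
\[
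0.95\,k\log q\le H(W)\le H(U_D+W)\le H(U_D)+2t\sum_b\delta(U_D;v_b).
\]
For $D=D(1/3)$, the last term has mean $2tp\,u(1/3)$. This is at most $0.05\,k\log q$ if $\epsilon_0$ is small.
\end{proof}

Large entropy does not force a subset sum to take a prescribed value. It does suffice for bilinear equations, and the coefficients of a product of two polynomials are bilinear.

\begin{proof}[Proof of Theorem~\ref{th:B}]
Let $c\le\epsilon_0/6$, assume $m\ge1$, and put $k=6m$. Then $k\log q\le\epsilon_0p$, and $k\le p/10$ for large $p$.

Partition $\F_p$ uniformly at random into $D_0,D_1,D_2$. By Proposition~\ref{pr:entropy} and Markov's inequality,
\begin{equation}\label{eq:two}
H(U_{D_1})+H(U_{D_2})\ge\tfrac32\,k\log q
\end{equation}
holds with probability at least $0.6$. Also $|D_0|\ge2k$ with probability $1-o(1)$. Fix a partition with both properties, and a set $B_0\subseteq D_0$ of size $k$.

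For $B\subseteq\F_p$ put $f_B(z)=\prod_{b\in B}(1-\omega^bz)$. Define subsets of $\F_q[z]/(z^{k+1})$ by
\[
S_1=\{f_{B_0\cup B_1}\colon B_1\subseteq D_1\},\qquad S_2=\{f_{B_2}\colon B_2\subseteq D_2\}.
\]
By Newton's identities, $f_B\bmod z^{k+1}$ determines $\sum_{b\in B}v_b$. So \eqref{eq:two} implies $|S_1||S_2|\ge q^{3k/2}$.

Let $n_0$ be the number of pairs $(g_1,g_2)\in S_1\times S_2$ for which the coefficients $[z^j](g_1g_2)$ vanish for all $k-m<j\le k$. With a nontrivial additive character $\psi$ of $\F_q$,
\[
q^mn_0=\sum_{a\in\F_q^m}\ \sum_{g_1\in S_1,\,g_2\in S_2}\psi\Big(\sum_{j=k-m+1}^ka_j\,[z^j](g_1g_2)\Big).
\]
For $a\ne0$, let $j$ be the largest index with $a_j\ne0$. The bilinear form inside $\psi$ has an antitriangular Hankel matrix of rank $j+1\ge k-m+2$. By Cauchy--Schwarz and orthogonality, the inner sum has modulus at most
\[
q^{k+1-(j+1)/2}\sqrt{|S_1||S_2|}\le q^{(k+m)/2}\sqrt{|S_1||S_2|}.
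\]
Since $m+(k+m)/2=3k/4$, we conclude that
\[
q^mn_0>|S_1||S_2|-q^{3k/4}\sqrt{|S_1||S_2|}\ge0 .
\]

Thus there is a set $B=B_0\cup B_1\cup B_2$ with $k\le|B|\le p-k$ such that the coefficients of $z^{k-m+1},\ldots,z^k$ in $f_B$ vanish. Let $f\in\F_q^p$ be the coefficient vector of $f_B$. Then $f\ne0$ and $\|f\|_0\le|B|+1-m$. The entry $(F_pf)_a=f_B(\omega^a)$ vanishes exactly for $a\in-B$, so $\|F_pf\|_0=p-|B|$. This proves the first claim.

For the second, let $e=\lceil m/2\rceil$. The $e$ polynomials $z^if_B$ with $0\le i<e$ are linearly independent and have degree less than $|B|+e\le p$. In each of them the coefficients with indices $k-m+e,\ldots,k$ vanish, and there are $m-e+1\ge e$ such indices. So they are supported on a common set of $|B|$ indices. The square submatrix of $F_p$ with these columns and the rows $-B$ annihilates all of them.
\end{proof}

\begin{thebibliography}{99}\small
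\bibitem{BS} M.~Borello and P.~Sol\'e. The uncertainty principle over finite fields. \emph{Discrete Math.} 345, 2022.
\bibitem{BV} E.~Breuillard and P.~P.~Varj\'u. Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. \emph{J. Anal. Math.} 140, 2020.
\bibitem{Bur} D.~A.~Burgess. The distribution of quadratic residues and non-residues. \emph{Mathematika} 4, 1957.
\bibitem{CLMP} A.~Caragea, D.~G.~Lee, R.~D.~Malikiosis, and G.~E.~Pfander. Principal minors of Fourier matrices of square-free order. \emph{Discrete Anal.}, 2026. arXiv:2505.24326.
\bibitem{Del} P.~Deligne. La cat\'egorie des repr\'esentations du groupe sym\'etrique $S_t$, lorsque $t$ n'est pas un entier naturel. In \emph{Algebraic Groups and Homogeneous Spaces}. Tata Inst. Fund. Res., 2007.
\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
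\bibitem{EK} T.~Emmrich and S.~Kunis. Real and finite field versions of Chebotar\"ev's theorem. arXiv:2506.02947, 2025.
\bibitem{EI} R.~J.~Evans and I.~M.~Isaacs. Generalized Vandermonde determinants and roots of unity of prime order. \emph{Proc. Amer. Math. Soc.} 58, 1976.
\bibitem{EKL} S.~Evra, E.~Kowalski, and A.~Lubotzky. Good cyclic codes and the uncertainty principle. \emph{Enseign. Math.} 63, 2017.
\bibitem{Gal} P.~X.~Gallagher. A larger sieve. \emph{Acta Arith.} 18, 1971.
\bibitem{GR} S.~W.~Graham and C.~J.~Ringrose. Lower bounds for least quadratic non-residues. In \emph{Analytic Number Theory}, Progr. Math. 85. Birkh\"auser, 1990.
\bibitem{IK} H.~Iwaniec and E.~Kowalski. \emph{Analytic Number Theory}. Amer. Math. Soc., 2004.
\bibitem{KL} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{Koike} K.~Koike. On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters. \emph{Adv. Math.} 74, 1989.
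\bibitem{Kon} S.~V.~Konyagin. Estimates for Gaussian sums and Waring's problem modulo a prime. \emph{Trudy Mat. Inst. Steklov.} 198, 1992.
\bibitem{Kud} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{LW} Y.-K.~Lau and J.~Wu. On the least quadratic non-residue. \emph{Int. J. Number Theory} 4, 2008.
\bibitem{LN} R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge Univ. Press, 2nd edition, 1997.
\bibitem{Lou} M.~Loukaki. Chebotarev's theorem for cyclic groups of order $pq$ and an uncertainty principle. \emph{Bull. Lond. Math. Soc.} 57, 2025.
\bibitem{Mac} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford Univ. Press, 2nd edition, 1995.
\bibitem{MR} G.~Malavolta and A.~Rosen. Uncertainty principles for the number theoretic transform. arXiv:2606.08662, 2026.
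\bibitem{QRS} S.~Quader, A.~Russell, and R.~Sundaram. Small-support uncertainty principles on $\Z/p$ over finite fields. arXiv:1906.05179, 2019.
\bibitem{RS} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of Math.} 199, 2024.
\bibitem{Stam} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 1959.
\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.} 12, 2005.
\bibitem{Zhang} G.~Zhang. On the Chebotar\"ev theorem over finite fields. \emph{Finite Fields Appl.} 56, 2019.
\end{thebibliography}

\end{document}
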